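# A short convergence proof for an inertial extrapolation method for the multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taddele, Kumam and Gebrie (J. Inequal. Appl. 2020:244, 2020) proved strong convergence of a self-adaptive inertial viscosity method for the multiple-set split feasibility problem. Their theorem concerns a consistent problem whose sets are sublevel sets of subdifferentiable convex functions, with subdifferentials bounded on bounded sets. We give a short, self-contained proof in the same setting, under their parameter conditions with two upper bounds omitted. The proof shows that, from some index on, every step either ends in a prescribed ball around the limit or reduces the distance to the limit by a fixed multiple of the viscosity parameter. It needs no preliminary bound on the iterates, no lemma on real sequences, and no division into monotone and nonmonotone cases.

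**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Multiple-set split feasibility problem; Half-space relaxation; Inertial extrapolation; Viscosity approximation; Strong convergence

## 1 Introduction

In all that follows, $H_1$ and $H_2$ denote real Hilbert spaces, and $A^*$ is the adjoint of a given bounded linear operator $A:H_1\to H_2$.

For nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem (SFP) of Censor and Elfving [2] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

Byrne's CQ algorithm [3] solves it using the projections onto $C$ and $Q$ and a stepsize limited by $\|A\|$. Both requirements were later relaxed. Building on Fukushima [4], Yang [5] replaced the two sets by half-spaces containing them. López et al. [6] then computed the stepsize from the current residual, so that $\|A\|$ need not be known.

The multiple-set split feasibility problem (MSSFP) of Censor et al. [7] allows finitely many constraints in each space. It asks for a point of

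$$\Omega=\Big\{x\in\bigcap_{i=1}^N C_i:\ Ax\in\bigcap_{j=1}^M Q_j\Big\}. \tag{2}$$

Our standing assumptions are those of Taddele, Kumam and Gebrie [1]. The set $\Omega$ is nonempty, and

$$C_i=\{x\in H_1:c_i(x)\le0\},\qquad Q_j=\{y\in H_2:q_j(y)\le0\}, \tag{3}$$

where $c_i$ and $q_j$ are real-valued convex functions whose subdifferentials are everywhere nonempty and are bounded on bounded sets. At an iterate $x_n$, one picks $\xi_{i,n}\in\partial c_i(x_n)$ and $\varepsilon_{j,n}\in\partial q_j(Ax_n)$ and forms

$$\begin{aligned}
C_{i,n}&=\{x\in H_1:c_i(x_n)\le\langle\xi_{i,n},x_n-x\rangle\},\\
Q_{j,n}&=\{y\in H_2:q_j(Ax_n)\le\langle\varepsilon_{j,n},Ax_n-y\rangle\}.
\end{aligned} \tag{4}$$

The subgradient inequality gives $C_i\subset C_{i,n}$ and $Q_j\subset Q_{j,n}$.

The method of [1] combines these half-spaces with a self-adaptive stepsize, an inertial term and Moudafi's viscosity step [8]. Its strong convergence [1, Theorem 3.2] is proved along a familiar route. One bounds the iterates, derives recursions for their squared distance to the expected limit, and treats two cases with the lemmas of Xu [9] and Maingé [10].

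That route can be shortened with known tools. Saejung and Yotkaew [11] and He and Yang [12] packaged the case analysis into lemmas on real sequences. Aoyama and Kohsaka [13] proved a general viscosity theorem, without inertia, for sequences of quasinonexpansive mappings. The two cases can also be avoided by dividing the descent term by the viscosity parameter and absorbing it into the error term of Xu's lemma. We recall this device from the literature on split fixed point problems (cf. Wang and Xu [14]). Recently, Barros et al. [15] treated Halpern iterations in $\mathbb R^n$ through a scalar lemma proved by examining upcrossings.

This paper gives a proof of the theorem of [1] that dispenses with the boundedness step, the recursion for squared distances and the scalar lemma. Let $\bar x$ be the expected limit, $\alpha_n$ the viscosity parameter and $\gamma$ the contraction constant. Under conditions (C1)–(C4) of Theorem 3.2, we show that for every $\eta>0$,

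$$\|x_{n+1}-\bar x\|\le\max\big\{2\eta,\ \|x_n-\bar x\|-(1-\gamma)\eta\,\alpha_n\big\}\quad\text{for all large }n.$$

Since $\sum\alpha_n=\infty$, convergence follows at once. At the indices where this estimate fails, a single inequality, (13) below, bounds the iterates, forces their residuals to vanish and yields a contradiction.

Several ingredients are borrowed. The estimate for the gradient step is that of [6] and [1], and we reprove it. Claim 1 below is a concrete form of the hypotheses used in [13]. Dividing the descent term by $\alpha_n$ is the device just mentioned. Arguments in which the distance eventually decreases outside a fixed set are classical for subgradient methods; see, for example, [4] and the boundedness proof in [16, Lemma 4.2]. Our contribution is the combination of these ideas in (13).

## 2 Preliminary

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The proof relies on three textbook results [17]: the Banach contraction principle, the existence of a weakly convergent subsequence of any bounded sequence in a Hilbert space, and the following property of the metric projection $P_K$.

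**Lemma 2.1** ([17]) *If $K$ is a nonempty closed convex subset of a real Hilbert space $H$, then $\langle x-P_Kx,\,p-P_Kx\rangle\le0$ for all $x\in H$ and $p\in K$.*

For $p\in K$, this lemma and the definition of $P_K$ give

$$\langle (I-P_K)x,\,x-p\rangle\ge\|(I-P_K)x\|^2,\qquad \|(I-P_K)x\|=\operatorname{dist}(x,K)\le\|x-p\|. \tag{5}$$

If a convex function $c$ has a subgradient $\xi$ at $w$, then $c(v_n)\ge c(w)+\langle\xi,v_n-w\rangle$ for any points $v_n$. Therefore

$$v_n\rightharpoonup w\quad\Longrightarrow\quad c(w)\le\liminf_{n\to\infty}c(v_n). \tag{6}$$

In particular, the convex set $\Omega$ is closed.

Finally, let $V:H_1\to H_1$ be a $\gamma$-contraction, that is, a Lipschitz mapping with constant $\gamma\in[0,1)$. By Lemma 2.1, $P_\Omega$ is nonexpansive, so $P_\Omega V$ has a unique fixed point $\bar x$. The same lemma gives

$$\langle V(\bar x)-\bar x,\,w-\bar x\rangle\le0\qquad\text{for all }w\in\Omega. \tag{7}$$

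## 3 Main result

We use the notation of [1]. For $x\in H_1$ and $n\ge1$:

1. $g_{i,n}(x)=\frac12\|(I-P_{C_{i,n}})x\|^2$ and $\nabla g_{i,n}(x)=(I-P_{C_{i,n}})x$, for $1\le i\le N$;
2. $g_n(x)=\max_i g_{i,n}(x)$, and $\nabla g_n(x)$ stands for $\nabla g_{i,n}(x)$, where $i$ is any index attaining the maximum;
3. $f_{j,n}(x)=\frac12\|(I-P_{Q_{j,n}})Ax\|^2$ and $\nabla f_{j,n}(x)=A^*(I-P_{Q_{j,n}})Ax$, for $1\le j\le M$.

---

**Algorithm 1** (Taddele, Kumam and Gebrie [1])

Fix $x_0,x_1\in H_1$, a $\gamma$-contraction $V:H_1\to H_1$, and real parameters $\delta_{j,n},\rho_n,\alpha_n,\theta_n$. For $n\ge1$, set

$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\[2pt]
z_n=y_n-\rho_n\displaystyle\sum_{j=1}^M\delta_{j,n}\frac{f_{j,n}(y_n)+g_n(y_n)}{d_{j,n}^2}\,G_{j,n},\\[2pt]
x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n,
\end{cases}$$

where $G_{j,n}=\nabla g_n(y_n)+\nabla f_{j,n}(y_n)$ and $d_{j,n}=\max\{1,\|G_{j,n}\|\}$.

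---

*Remark 3.1* Theorem 3.2 of [1] assumes the conditions below together with $\limsup_n\delta_{j,n}<1$ and $\theta_n\le\theta<1$. We need neither of these bounds, so the next statement contains that theorem in full.

**Theorem 3.2** *Let the standing assumptions of Sect. 1 hold, and suppose that*

- (C1) $\liminf_{n\to\infty}\delta_{j,n}>0$ *for each $j$, and* $\sum_{j=1}^M\delta_{j,n}=1$;
- (C2) $0<\alpha_n<1$, $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;
- (C3) $\theta_n\ge0$ *and* $\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;
- (C4) $0<\rho_n<4$ *and* $\liminf_{n\to\infty}\rho_n(4-\rho_n)>0$.

*Then the iterates $x_n$ of Algorithm 1 converge in norm to the unique point $\bar x\in\Omega$ with $\bar x=P_\Omega V(\bar x)$.*

*Proof* We consider only indices $n$ so large that all the $\delta_{j,n}$ are positive. The inertial term enters only through the relation $\|y_n-x_n\|=o(\alpha_n)$, which is (C3). Put

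$$\tau_{j,n}=\frac{f_{j,n}(y_n)+g_n(y_n)}{d_{j,n}},\qquad S_n=\sum_{j=1}^M\delta_{j,n}\tau_{j,n}^2,\qquad \Delta_n=\|y_n-\bar x\|-\|z_n-\bar x\|.$$

Since $\bar x\in C_{i,n}$ and $A\bar x\in Q_{j,n}$, (5) gives

$$\langle G_{j,n},\,y_n-\bar x\rangle\ge2\tau_{j,n}d_{j,n},\qquad \|G_{j,n}\|\le(1+\|A\|^2)\|y_n-\bar x\|. \tag{8}$$

Now $y_n-z_n=\rho_n\sum_j\delta_{j,n}\tau_{j,n}\,G_{j,n}/d_{j,n}$, and the vectors $G_{j,n}/d_{j,n}$ have norm at most one. By (8) and the convexity of $\|\cdot\|^2$,

$$\langle y_n-z_n,\,y_n-\bar x\rangle\ge2\rho_nS_n,\qquad \|y_n-z_n\|^2\le\rho_n^2S_n. \tag{9}$$

Expanding $\|(y_n-\bar x)-(y_n-z_n)\|^2$, we obtain

$$\rho_n(4-\rho_n)S_n\le\|y_n-\bar x\|^2-\|z_n-\bar x\|^2\le2\|y_n-\bar x\|\,\Delta_n. \tag{10}$$

The first inequality also shows that $\Delta_n\ge0$.

**Claim 1:** *Suppose that, along some subsequence, $y_n$ is bounded, $y_n\rightharpoonup w$ and $\Delta_n\to0$. Then $z_n-y_n\to0$ along that subsequence, and $w\in\Omega$.*

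All limits here are taken along the subsequence. By (10) and (C4), $S_n\to0$. Hence $z_n-y_n\to0$ by (9), and $\tau_{j,n}\to0$ by (C1). The numbers $d_{j,n}$ are bounded by (8), so $f_{j,n}(y_n)+g_n(y_n)\to0$ for every $j$. Since $g_n=\max_i g_{i,n}$ and $x_n-y_n\to0$, it follows that $\operatorname{dist}(x_n,C_{i,n})\to0$ and $\operatorname{dist}(Ax_n,Q_{j,n})\to0$ for all $i$ and $j$.

Inserting $P_{C_{i,n}}x_n$ and $P_{Q_{j,n}}Ax_n$ into (4) gives

$$c_i(x_n)\le\|\xi_{i,n}\|\operatorname{dist}(x_n,C_{i,n}),\qquad q_j(Ax_n)\le\|\varepsilon_{j,n}\|\operatorname{dist}(Ax_n,Q_{j,n}). \tag{11}$$

The subgradients are bounded along the subsequence because $x_n$ is, so both right-hand sides tend to zero. As $x_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$, (6) yields $c_i(w)\le0$ and $q_j(Aw)\le0$. This proves Claim 1.

**Claim 2:** *Let $r_n=\|x_n-\bar x\|$ and $\kappa=1-\gamma$. For each $\eta>0$ there is an index $m$ such that*

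$$r_{n+1}\le\max\{2\eta,\ r_n-\kappa\eta\alpha_n\}\qquad\text{for all }n\ge m. \tag{12}$$

Suppose that the inequality fails for all $n$ in an infinite set $J$. For $n\in J$ we have $r_{n+1}>2\eta$, so the unit vector $e_n=(x_{n+1}-\bar x)/r_{n+1}$ is defined. With $u=V(\bar x)-\bar x$,

$$x_{n+1}-\bar x=\alpha_nu+\alpha_n\big(V(y_n)-V(\bar x)\big)+(1-\alpha_n)(z_n-\bar x).$$

Taking the inner product with $e_n$ and using $\|z_n-\bar x\|=\|y_n-\bar x\|-\Delta_n$, we get

$$r_{n+1}\le\alpha_n\langle u,e_n\rangle+(1-\kappa\alpha_n)\|y_n-\bar x\|-(1-\alpha_n)\Delta_n.$$

On the other hand, $n\in J$ implies

$$r_{n+1}>r_n-\kappa\eta\alpha_n\ge\|y_n-\bar x\|-\|y_n-x_n\|-\kappa\eta\alpha_n.$$

Comparing the two bounds and dividing by $\alpha_n$ gives

$$\kappa\|y_n-\bar x\|+\frac{1-\alpha_n}{\alpha_n}\,\Delta_n\ \le\ \langle u,e_n\rangle+\kappa\eta+\frac{\|y_n-x_n\|}{\alpha_n},\qquad n\in J. \tag{13}$$

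The right-hand side is bounded, and both terms on the left are nonnegative. Thus, along $J$, the points $y_n$ are bounded and $\Delta_n\to0$. After passing to an infinite subset of $J$, we may assume that $y_n\rightharpoonup w$. By Claim 1 and the boundedness of $V(y_n)-y_n$ along $J$, we have $w\in\Omega$ and

$$x_{n+1}-y_n=\alpha_n\big(V(y_n)-y_n\big)+(1-\alpha_n)(z_n-y_n)\to0\quad\text{along }J.$$

Hence $\langle u,x_{n+1}-\bar x\rangle\to\langle u,w-\bar x\rangle$, which is at most zero by (7). Since $r_{n+1}>2\eta$ on $J$, these two limits give

$$\liminf_{n\in J}\|y_n-\bar x\|\ge2\eta,\qquad \limsup_{n\in J}\,\langle u,e_n\rangle\le0.$$

Now (13) yields $2\kappa\eta\le\kappa\eta$, a contradiction. This proves Claim 2.

Iterating (12), we find that

$$r_{n+1}\le\max\Big\{2\eta,\ r_m-\kappa\eta\sum_{k=m}^n\alpha_k\Big\},\qquad n\ge m.$$

By (C2), the right-hand side equals $2\eta$ for all large $n$. As $\eta>0$ was arbitrary, $x_n\to\bar x$. □

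*Remark 3.3* In [1] the half-spaces are defined at $x_n$, as in (4), while the estimates (37) and (38) of that paper treat them as if they were built at $y_n$. The proof above covers both readings. If $y_n$ replaces $x_n$ in (4) and in the choice of subgradients, it suffices to make the same replacement in the proof of Claim 1.

The condition $\limsup_n\delta_{j,n}<1$ of [1] cannot hold when $M=1$. Since we have omitted it, the result for the SFP [1, Corollary 3.4] is the special case $N=M=1$, $\delta_{1,n}=1$ of Theorem 3.2.

**Corollary 3.4** *Let $N=M=1$, $C=C_1$ and $Q=Q_1$, and let the standing assumptions of Sect. 1 and conditions (C2)–(C4) hold. Then the iterates of Algorithm 1 with $\delta_{1,n}=1$ converge in norm to the solution $\bar x$ of (1) determined by $\bar x=P_\Omega V(\bar x)$.*

## 4 Comparison with earlier proofs

The algorithm is unchanged, so we refer to [1, Sect. 4] for numerical results and compare proofs instead. We know of no later paper that reproves this particular theorem. We therefore compare our argument with the original one and with the shorter ones obtained by applying the scalar lemmas of [11, 12] or the absorption device described in Sect. 1.

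| Step | Proof in [1] | With the known shortcuts | Present proof |
|---|---|---|---|
| Gradient estimate and feasibility of weak limits | Needed | Needed | (8)–(11) |
| Prior bound on the whole sequence | Separate recursion | Separate recursion | Not needed |
| Recursion for the squared error, with inertial cross terms | Two recursions | At least one | Not needed |
| Auxiliary lemmas on real sequences | Those of [9] and [10] | One of [9], [11], [12] | None |
| Monotone and nonmonotone cases | Explicit | Inside the lemma, or avoided by absorption | None |

The first row is common to all three arguments. Claim 2 and the summation after it replace the other four rows. Two choices make this possible. First, the error is not squared, so the inertial term costs one triangle inequality and the term $\langle u,e_n\rangle$ is bounded by $\|u\|$ before anything is known about the iterates. Second, compactness is used only at indices where (12) fails, and there (13) supplies the required bound.

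The theorem of [13] does not apply directly, because its iteration has no inertial term. The usual way to remove such a term is to compare perturbed and unperturbed orbits, which relies on nonexpansiveness. The map $y_n\mapsto z_n$ need not even be continuous at points where the maximizing index in $g_n$ changes.

## 5 Conclusions

We have reproved the strong convergence theorem of Taddele, Kumam and Gebrie for consistent multiple-set split feasibility problems with sublevel set constraints, under their assumptions on the subdifferentials and conditions (C1)–(C4). Beyond the standard analysis of the gradient step, the proof consists of one inequality and a summation. It covers half-spaces built at either the current or the extrapolated point, and it includes the SFP as a special case.

## References

1. Taddele, G.H., Kumam, P., Gebrie, A.G.: An inertial extrapolation method for multiple-set split feasibility problem. J. Inequal. Appl. **2020**, 244 (2020)
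2. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
3. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
4. Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
5. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
6. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
7. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
8. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
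9. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
10. Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
11. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
12. He, S., Yang, C.: Solving the variational inequality problem defined on intersection of finite level sets. Abstr. Appl. Anal. **2013**, 942315 (2013)
13. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
14. Wang, F., Xu, H.K.: Weak and strong convergence of two algorithms for the split fixed point problem. Numer. Math. Theory Methods Appl. **11**, 770–781 (2018)
15. Barros, P., Behling, R., Guigues, V., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
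16. Cegielski, A., Gibali, A., Reich, S., Zalas, R.: An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space. Numer. Funct. Anal. Optim. **34**, 1067–1096 (2013). arXiv:1304.0690
17. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
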